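\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage[noend,ruled,noline]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{myclaim}{Claim}

\newcommand{\wt}{\mathsf{wt}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\NP}{\mathsf{NP}}

\title{Rough consensus in the popular roommates problem:\\ a tractability threshold and a parity law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the popular roommates problem, each vertex of a graph with $n$ vertices and $m$ edges ranks its neighbors strictly, and we look for a matching that loses no majority vote against another matching. The problem is $\NP$-complete even on complete graphs. We say that an instance has \emph{spread} at most $k$ if its vertices can be numbered $1,\dots,n$ so that no vertex prefers $y$ to $x$ when $y>x+k$.

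We solve the problem in $O(nm)$ time when the spread is at most $k$, the minimum degree is at least $n-c$, and $n>4k+15c$. Both $k$ and $c$ may be linear in $n$, and $n$ may have either parity. The constant $4$ is optimal unless $\mathsf{P}=\NP$. We also prove a parity law for complete graphs whose lists are independent Mallows perturbations of a common ranking, with any fixed parameter $\varphi\in(0,1)$. With probability tending to $1$, such an instance has no stable matching, and it has a popular matching if and only if $n$ is even.
\end{abstract}

\section{Introduction}

A roommates instance is a graph $G=(V,E)$ together with a strict ranking of the neighbors of each vertex. An edge \emph{blocks} a matching $M$ if both of its ends would rather use this edge than keep their situation in $M$, and $M$ is \emph{stable} if no edge blocks it. Two matchings can also be compared by a vote, in which each vertex supports the matching that serves it better and abstains if they serve it equally. A matching that loses no such vote is \emph{popular}. Every stable matching is popular~\cite{Gar75,Chu00}, and there are instances that have a popular matching but no stable one~\cite{BIM10}.

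Popularity is therefore a candidate remedy for the non-existence of stable matchings. Two findings speak against it. The first is computational. The existence of a stable matching can be decided in linear time~\cite{Irv85}, but that of a popular matching is $\NP$-complete~\cite{FKPZ19,GMSZ21}, even on complete graphs of even order~\cite{CK21}. On complete graphs of odd order the problem is easy, but only because every popular matching is stable there~\cite{CK21}. B\'erczi-Kov\'acs, Cseh, Kosztol\'anyi, and M\'alyusz~\cite{BCKM21} extended the tractable case to graphs of odd order $n$ and minimum degree $n-c$ for constant $c$. They asked for further tractable classes and mentioned restrictions on the variability of preferences in this context.

The second finding comes from the experiments of the same authors. Among their dense random instances, very few had a popular matching without having a stable one. These instances had odd order and uniformly random lists.

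\subsection{Our contribution}

We show that both findings change when the vertices roughly agree on who is a desirable partner. An instance has \emph{spread at most $k$} if its vertices can be numbered $1,\dots,n$ so that
\begin{equation}\label{eq:spread}
\text{if some vertex prefers $y$ to $x$, then } y\le x+k.
\end{equation}
Spread $0$ means that all lists follow one master list, and every instance has spread at most $n-1$.

Our first result is a structure theorem. If the minimum degree is at least $n-c$, the spread is at most $k$, and $n>4k+15c$, then every popular matching belongs to one of three types, each of which can be found with Irving's stable roommates algorithm. This solves the problem, and its maximum size version, in $O(nm)$ time (Theorem~\ref{thm:alg}). The algorithm does not need to know the numbering. For odd $n$, the same assumptions imply that every popular matching is stable.

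The threshold is sharp. On complete graphs our algorithm applies when $k<(n-15)/4$, whereas for every $\varepsilon>0$ the problem is $\NP$-complete on complete graphs of spread at most $n/4+n^{\varepsilon}$ (Theorem~\ref{thm:hard}).

Our third result concerns existence. Take a complete instance of constant spread and perturb each list independently by Mallows noise with a fixed parameter $\varphi\in(0,1)$. For some $\gamma>0$ and all large $n$, with probability at least $1-\exp(-n^{\gamma})$ the resulting instance has no stable matching, and it has a popular matching exactly when $n$ is even (Corollary~\ref{cor:mallows}). This follows from Theorem~\ref{thm:random}, which covers a class of noise distributions whose width may grow as a small power of $n$. So in this model, for even $n$, relaxing stability to popularity raises the existence probability from almost $0$ to almost $1$. The noise is essential, since there are arbitrarily large complete instances of even order and spread $1$ without a popular matching (Section~\ref{sec:ex}).

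\subsection{Literature review}

Besides stable matchings, the \emph{strongly dominant} matchings form a subclass of popular matchings whose existence can be decided in linear time~\cite{Kav18,FKPZ19}. The full problem is polynomial on graphs of bounded treewidth~\cite{FKPZ19}. In general it can be solved in simply exponential time~\cite{Kav19}, and the bound was recently lowered to $O^*(6.463^n)$~\cite{KWY26}. Our structural analysis starts from the dual certificates of B\'erczi-Kov\'acs and Kosztol\'anyi~\cite{BK23}, which refine those of Kavitha~\cite{Kav19}.

Spread is a close relative of the $k$-range model of Bhatnagar et al.~\cite{BGR08}. Schlotter and Cseh~\cite{SC22} and Schlotter~\cite{Sch22} studied popular matchings with few blocking edges when the preferences follow, or nearly follow, a master list. The popular matchings in our random instances are of the opposite kind, as they have $\Theta(n^2)$ blocking edges.

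Chin and Michelen~\cite{CM26} proved that a complete instance of large even order with uniformly random lists has a stable matching with probability at most $n^{-1/17}$. The Mallows model~\cite{Mal57} is a standard model of correlated rankings, and stable matchings under it have been analyzed in bipartite graphs~\cite{HLM23,Wan26}, where they always exist. We know of no earlier result on the existence of popular roommates matchings in this model.

\section{Preliminaries}

Let $V=\{1,\dots,n\}$ and $m=|E|$. Whenever a bound on the spread is assumed, the numbering satisfies~\eqref{eq:spread}. We write $y\succ_u x$ if $u$ prefers $y$ to $x$. The partner of $u$ in a matching $M$ is $M(u)$, where $M(u)=u$ if $u$ is uncovered, and $u$ ranks itself below all its neighbors. An edge outside $M$ is labeled $(+,+)$ if it blocks $M$, and $(-,-)$ if both ends prefer their partners to each other. Let $\wt_M(e)$ be $2$ on $(+,+)$ edges, $-2$ on $(-,-)$ edges, and $0$ on all other edges. A popular matching is clearly maximal, so the vertices it leaves uncovered are pairwise non-adjacent.

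\begin{theorem}[{B\'erczi-Kov\'acs and Kosztol\'anyi~\cite[Theorems 1 and 5]{BK23}}]\label{thm:witness}
A matching $M$ is popular if and only if there are a vector $\alpha\in\{-1,0,1\}^V$ and a family $\mathcal Z$ of pairwise disjoint vertex sets, each of odd size at least $3$, such that
\begin{enumerate}
\item $\alpha_u+\alpha_v+2\ge \wt_M(u,v)$ for each edge $(u,v)$ inside a member of $\mathcal Z$, and $\alpha_u+\alpha_v\ge \wt_M(u,v)$ for each other edge;
\item $\alpha_v\ge 0$ for each uncovered vertex $v$;
\item $\sum_{v\in V}\alpha_v+\sum_{Z\in\mathcal Z}(|Z|-1)=0$.
\end{enumerate}
\end{theorem}

The pair $(\alpha,\mathcal Z)$ is a \emph{witness} of $M$. By complementary slackness, the inequalities are tight on the edges of $M$ and at the uncovered vertices, and each $Z\in\mathcal Z$ contains $(|Z|-1)/2$ edges of $M$.

Irving's algorithm~\cite{Irv85} finds a stable matching or reports that there is none in linear time. All stable matchings of an instance cover the same vertices~\cite[Theorem~4.5.2]{GI89}.

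Let $p$ be a permutation of the vertices such that $p(v)$ is $v$ or a neighbor of $v$, and let $s=p^{-1}$. An edge $(u,v)$ \emph{blocks} $p$ if $v\succ_u p(u)$ and $u\succ_v p(v)$. We call $p$ a \emph{stable partition} if no edge blocks it, $s(v)\succeq_v p(v)$ for all $v$, and each of its cycles has odd length or length $2$. The cycles of length $2$ are called \emph{pairs}. A stable matching is the same as a stable partition that consists of pairs and fixed points.

\begin{theorem}[Tan~\cite{Tan91}]\label{thm:tan}
Every roommates instance has a stable partition. All stable partitions of an instance have the same cycles of odd length.
\end{theorem}

\textbf{Structure of the paper.} Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:proofs} proves that it is correct and that the threshold is tight. Two examples follow in Section~\ref{sec:ex}. Section~\ref{sec:random} proves the parity law, and Section~\ref{sec:concl} lists open questions.

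\section{Our algorithm}\label{sec:alg}

We search for three types of matchings.
\begin{enumerate}
\item A perfect matching $M$ is \emph{strongly dominant}~\cite{Kav18,FKPZ19} if $V$ has a partition $(L,R)$ such that each edge of $M$ joins $L$ to $R$, each blocking edge lies inside $R$, and each edge inside $L$ is labeled $(-,-)$.
\item A perfect matching $M$ is a \emph{star matching} if it has an edge $(a,d)$ such that $a$ is the first choice of $d$, and $M\setminus\{(a,d)\}$ is stable in $G-a$. All its blocking edges are incident to $a$.
\item The third type consists of the stable matchings.
\end{enumerate}

For the first type we use an auxiliary instance $G^+$. It is Kavitha's bidirected instance~\cite{Kav18}, with the parallel edges removed by the vertex splitting of Cseh and Kavitha~\cite{CK18}. Each $v\in V$ is replaced by three vertices. If the list of $v$ is $u_1,\dots,u_j$, then their lists are
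\[
v^-:\ v^0,u_1^+,\dots,u_j^+; \qquad\quad v^0:\ v^+,v^-; \qquad\quad v^+:\ u_1^-,\dots,u_j^-,v^0 .
\]
We call the edge $(u^-,v^+)$ an \emph{arc} and denote it by $u\to v$.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{An instance of minimum degree at least $n-c$ and spread at most $k$, where $n>4k+15c$.}
\KwOut{A maximum size popular matching, or `NO' if there is no popular matching.}
\nl \If{$G^+$ has a perfect stable matching $S$}{\Return{$\{(u,v): u\to v \text{ belongs to } S\}$}\;}
\nl \For{$a\in V$}{
\nl \If{$G-a$ has a stable matching $S$ that leaves exactly one vertex $d$ of $G-a$ uncovered, and $a$ is the first choice of $d$ in $G$}{\Return{$S\cup\{(a,d)\}$}\;}}
\nl \If{$G$ has a stable matching $S$}{\Return{$S$}\;}
\nl \Return{`NO'}\;
\caption{Popular matchings in dense instances of bounded spread}\label{alg:main}
\end{algorithm}

\section{Proof of correctness}\label{sec:proofs}

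Section~\ref{sec:types} checks that the algorithm only returns popular matchings. Sections~\ref{sec:dec} and~\ref{sec:count} prepare the proof that there is no fourth type, which is completed in Section~\ref{sec:corr}. Section~\ref{sec:tight} contains the hardness result.

\subsection{The three types}\label{sec:types}

\begin{myclaim}\label{cl:popular}
Matchings of all three types are popular.
\end{myclaim}
\begin{proof}
We give witnesses. For a stable matching take $\alpha=0$ and $\mathcal Z=\emptyset$. For a perfect strongly dominant matching take $\alpha=1$ on $R$, $\alpha=-1$ on $L$, and $\mathcal Z=\emptyset$.

For a star matching we may assume $n\ge4$. Take $\alpha_a=1$, $\alpha=-1$ elsewhere, and $\mathcal Z=\{V\setminus\{d\}\}$. The edges not incident to $d$ satisfy their inequalities, because every blocking edge contains $a$. An edge $(d,v)$ with $v\ne a$ is labeled $(-,-)$: vertex $d$ has its first choice, and $v$ prefers $M(v)$ to $d$ by stability in $G-a$. Finally, $1-(n-1)+(n-2)=0$.
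\end{proof}

The next claim is Kavitha's correspondence~\cite{Kav18} in our notation.

\begin{myclaim}\label{cl:plus}
A perfect matching of $G$ is strongly dominant if and only if its edges can be oriented so that they become the arcs of a perfect stable matching of $G^+$.
\end{myclaim}
\begin{proof}
In a perfect matching of $G^+$, one of $v^-,v^+$ is matched to $v^0$ and the other is matched along an arc. So such a matching corresponds to a perfect matching $M$ of $G$ and a partition $(L,R)$, with each edge of $M$ oriented from $L$ to $R$. An edge at $v^0$ does not block, because it is the last choice of one of its ends.

Consider an arc $u\to v$. If $u\in R$, then $u^-$ has its first choice. If $u,v\in L$, then $v^+$ has its last choice, so the arc blocks exactly when $v\succ_u M(u)$. If $u\in L$ and $v\in R$, then it blocks exactly when $(u,v)$ blocks $M$. Thus stability in $G^+$ is equivalent to the conditions on $(L,R)$.
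\end{proof}

\subsection{Decomposing a popular matching}\label{sec:dec}

The following combinatorial form of a witness holds in every instance.

\begin{myclaim}\label{cl:dec}
Let $M$ be popular. Then $V$ can be partitioned into a set $A$ and non-empty \emph{parts}, and some of the parts can each be assigned one vertex of $A$ as a \emph{center}, so that the following hold.
\begin{enumerate}
\item[\textup{(D1)}] Each vertex of $A$ is matched to a vertex outside $A$. Each edge of $M$ with no end in $A$ lies inside a part.
\item[\textup{(D2)}] Each edge between two different parts is labeled $(-,-)$.
\item[\textup{(D3)}] If one end of a blocking edge lies in a part, then its other end is the center of that part.
\item[\textup{(D4)}] In a part with a center, every vertex is matched inside the part. Any other part has at most one vertex matched to $A$.
\item[\textup{(D5)}] A part that contains an uncovered vertex has no center and no vertex matched to $A$.
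\end{enumerate}
\end{myclaim}
\begin{proof}
Take a witness $(\alpha,\mathcal Z)$. By tightness, both ends of an edge of $M$ inside $Z\in\mathcal Z$ have value $-1$. Call the one remaining vertex of $Z$ its base. If the base has value $0$, then each edge inside $Z$ has weight at most $1$, and hence at most $0$. In this case we delete $Z$ from $\mathcal Z$ and set $\alpha=0$ on $Z$, which gives another witness. So we may assume that each base has value $\pm1$.

Let $A=\{v:\alpha_v=1\}$. The parts are the set $\{v:\alpha_v=0\}$ if it is non-empty, the sets $Z\setminus A$ for $Z\in\mathcal Z$, and the remaining vertices as singletons. If the base of $Z$ is in $A$, then it is the center of $Z\setminus A$.

An edge of $M$ that is not inside a member of $\mathcal Z$ has values $0,0$ or $1,-1$ at its ends, and uncovered vertices have value $0$. This gives (D1), (D4), and (D5). An edge between different parts is not inside a member of $\mathcal Z$, and its values sum to at most $-1$, which gives (D2). A blocking edge with an end outside $A$ must lie inside some $Z\in\mathcal Z$ and have values $-1,1$, which gives (D3).
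\end{proof}

\subsection{The counting argument}\label{sec:count}

We now assume that the minimum degree is at least $n-c$ and the spread is at most $k$. Each vertex is then non-adjacent to at most $c-1$ other vertices. For an integer $t$, let $W(t)$ be the set of the $2k+1$ integers in $[t-k,t+k]$.

Fix a popular matching $M$, a decomposition as in Claim~\ref{cl:dec}, and a part $P$ that contains an edge of $M$. Let $J$ be the set of vertices covered by the edges of $M$ inside $P$. An edge of $M$ is \emph{special} if it contains the center of $P$ or joins $P$ to $A$. By (D4) there is at most one special edge. The edges of $M$ that are neither special nor inside $P$ are \emph{foreign}, and $f$ denotes their number. By (D1), a foreign edge has no end in $P$, and we can write it as $(a,d)$ with $d$ in a part other than $P$. At most $c$ vertices are uncovered, so
\begin{equation}\label{eq:n}
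n\le |J|+2f+c+2 .
\end{equation}

\begin{myclaim}\label{cl:window}
Let $(a,d)$ be a foreign edge.
\begin{enumerate}
\item If $z\in J$ is adjacent to $d$, then $a\le z+k$ and $d\ge M(z)-k$.
\item If $(v,v')\in M$ lies inside $P$, $v<v'$, and $v$ is adjacent to $a$ and $d$, then $a$ or $d$ belongs to $W(v)\cap W(v')$.
\end{enumerate}
\end{myclaim}
\begin{proof}
By (D2), $a\succ_d z$ and $M(z)\succ_z d$, so the first point follows from~\eqref{eq:spread}. For the second, note that $W(v)\cap W(v')$ consists of the integers in $[v'-k,v+k]$, and that the first point gives $a\le v+k$ and $d\ge v'-k$. The edge $(v,a)$ does not block, by (D3). Hence either $v'\succ_v a$, which gives $a\ge v'-k$, or $d\succ_a v$, which gives $d\le v+k$.
\end{proof}

Thus a window $W(t)$ with $t\in J$ meets almost every foreign edge. The idea of the next proof is to cover almost all of $J$ by two such windows, which then have to be large enough to account for almost all of $V$.

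\begin{myclaim}\label{cl:count}
If $f\ge1$, then $n\le 4k+15c$.
\end{myclaim}
\begin{proof}
The second point of Claim~\ref{cl:window} has two consequences. First, fixing the edge $(v,v')$ shows that
\begin{equation}\label{eq:meets}
W(t)\text{ meets at least $f-(c-1)$ foreign edges for each } t\in J.
\end{equation}
Second, fixing $(a,d)$ shows that all but at most $2(c-1)$ edges of $M$ inside $P$ are contained in $(W(a)\cup W(d))\setminus\{a,d\}$. Therefore
\begin{equation}\label{eq:J}
|J|\le 4k+4(c-1).
\end{equation}

Let $x=\min J+k$ and $y=\max J-k$. Apply the first point of Claim~\ref{cl:window} with $z=\min J$ and with $z=M(\max J)$. It shows that all but at most $2(c-1)$ foreign edges satisfy $a\le x$ and $d\ge y$. So the open interval $(x,y)$ meets at most $2(c-1)$ foreign edges. All integers in this interval are vertices, and at most $4(c-1)+2+c<5c$ of them lie outside $J$.

Suppose that some $t\in J$ satisfies $x+k<t<y-k$. Then $W(t)$ is contained in the interval $(x,y)$, so $f\le3(c-1)$ by~\eqref{eq:meets}. Now \eqref{eq:n} and~\eqref{eq:J} give $n\le 4k+11c$.

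Otherwise $J\subseteq W(x)\cup W(y)$. We choose $t_1,t_2\in J$ so that at most $10c$ vertices of $J$ lie outside $W(t_1)\cup W(t_2)$. If $y-x\le5c$, then $t_1=\min J$ and $t_2=\max J$ have this property. If $y-x>5c$, then there are $t_1,t_2\in J$ with $x<t_1\le x+5c$ and $y-5c\le t_2<y$, and each of $W(x)\setminus W(t_1)$ and $W(y)\setminus W(t_2)$ has at most $5c$ elements. Using~\eqref{eq:meets} for both windows, we get
\[
4k+2=|W(t_1)|+|W(t_2)|\ge |J|-10c+2(f-c+1).
\]
Hence $|J|+2f\le4k+12c$, and~\eqref{eq:n} gives $n\le 4k+13c+2\le4k+15c$.
\end{proof}

\subsection{Correctness and running time}\label{sec:corr}

\begin{theorem}\label{thm:alg}
Suppose that $G$ has minimum degree at least $n-c$, the spread is at most $k$, and $n>4k+15c$. Then every popular matching is a stable matching, a star matching, or a perfect strongly dominant matching. In $O(nm)$ time, Algorithm~\ref{alg:main} finds a maximum size popular matching or correctly reports that no popular matching exists.
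\end{theorem}
\begin{proof}
Let $M$ be popular, and decompose it as in Claim~\ref{cl:dec}. An edge at an uncovered vertex is never labeled $(-,-)$, so by (D2) an uncovered vertex has no neighbor in another part.

Assume first that no part contains an edge of $M$. By (D1) and (D5), the part of an uncovered vertex consists of uncovered vertices, so all its neighbors are in $A$. This would give $n-c\le|A|\le n/2$, which is false. Hence $M$ is perfect. By (D4), each part is a singleton without a center. Then (D1)--(D3) say that $M$ is strongly dominant with $R=A$.

Assume now that a part $P$ contains an edge of $M$. By Claim~\ref{cl:count} there is no foreign edge. Consequently $|A|\le1$, and by (D4) no other part has a center. If $P$ has no center either, then $M$ is stable by (D3).

Otherwise let $a$ be the center of $P$ and let $d=M(a)$. The set of covered vertices is $P\cup\{a,d\}$. By (D5), an uncovered vertex is neither in $P$ nor in the part of $d$, so its only possible neighbor is $a$. Since $n-c>1$, the matching $M$ is perfect. By (D2), all edges between $d$ and $P$ are labeled $(-,-)$, and by (D3) no edge inside $P$ blocks. So $a$ is the first choice of $d$, and $M\setminus\{(a,d)\}$ is stable in $G-a$. That is, $M$ is a star matching.

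As all stable matchings of an instance cover the same vertices, each of the $n+2$ tests in Algorithm~\ref{alg:main} takes one run of Irving's algorithm, on an instance with $O(m)$ edges. By Claim~\ref{cl:plus} and the definitions, the algorithm finds a matching of one of the three types whenever there is one, and this matching is popular by Claim~\ref{cl:popular}. Lines~1--3 return perfect matchings. If they return nothing, then all popular matchings are stable and have equal size.
\end{proof}

\begin{corollary}\label{cor:odd}
Under the assumptions of Theorem~\ref{thm:alg}, if $n$ is odd, then every popular matching is stable.
\end{corollary}

\subsection{Tightness of the threshold}\label{sec:tight}

\begin{theorem}\label{thm:hard}
For each fixed $\varepsilon>0$, deciding whether a popular matching exists is $\NP$-complete on complete graphs of even order $n$ and spread at most $n/4+n^\varepsilon$, even if the numbering is given.
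\end{theorem}
\begin{proof}
Membership in $\NP$ follows from Theorem~\ref{thm:witness}. We reduce from the problem on complete graphs of even order~\cite{CK21}. Let $H$ be the vertex set of such an instance, and let $N=|H|^{\lceil1/\varepsilon\rceil}$. Add sets $X_1$, $X_2$, and $Y$ of $N$, $N$, and $2N$ new vertices, respectively, and number all vertices in the order $X_1,H,X_2,Y$. Put $X=X_1\cup X_2$.

A vertex of $H$ starts with its original list and continues with $X$ and then $Y$. Every other vertex ranks $X$ first, $H$ second, and $Y$ last. Apart from the original lists, the order within each of these sets is increasing. Two vertices that are ranked against the numbering lie both in $X_1\cup H$ or both in $H\cup X_2$. So the spread is at most $N+|H|\le n/4+n^\varepsilon$.

Suppose that the instance on $H$ has a popular matching, which is necessarily perfect. Extend it by matching the $i$th vertex of $X$ to the $i$th vertex of $Y$ for each $i$. Extend its witness by $\alpha=1$ on $X$ and $\alpha=-1$ on $Y$. All edges inside $Y$ or between $Y$ and $H$ are labeled $(-,-)$, and no edge between $X$ and $H\cup Y$ blocks. Hence we obtain a witness of the extended matching.

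Conversely, let $M$ be popular, and thus perfect, in the new instance. It suffices to show that $M$ matches $H$ within itself, because its restriction to $H$ is then popular. Suppose it does not. Then at least two vertices of $H$ are matched outside $H$, and any two such vertices form a blocking edge. Decompose $M$ as in Claim~\ref{cl:dec}. By (D3), each of these vertices lies in $A$ or in a part with a center. By (D1) and (D4), none of them has its partner in $A$.

Let $v,v'$ be two of them, where we may assume $v\in A$ by (D3). The part $P$ containing $M(v)$ has no center. Vertex $M(v)$ prefers all its neighbors in $X$ to $v$, so $X\subseteq A\cup P$ by (D2). We now find a part $P'\ne P$ with $X\subseteq A\cup P'$. If $v'\in A$, then the part of $M(v')$ has this property, by the same argument and (D4). Otherwise $v'$ lies in a part $P'$ with a center. Then $P'\ne P$ and $M(v')\in P'$, so $M(v')\notin X$. Thus $M(v')\in Y$, and $v'$ prefers all of $X$ to its partner, so $X\subseteq A\cup P'$ by (D2).

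It follows that $X\subseteq A$. A vertex of $X$ can therefore be matched neither to $X$ nor to $H$. So $X$ is matched onto $Y$, which leaves no partner for $v$ outside $H$, a contradiction.
\end{proof}

\section{Example}\label{sec:ex}

We give two complete instances of spread $1$ on $n=4N+2$ vertices, where $N\ge5$. Theorem~\ref{thm:alg} applies to both.

\textbf{A YES-instance.} All lists are increasing, except that
\[
3\succ_1 2,\qquad 2\succ_3 1,\qquad 6\succ_4 5,\qquad 5\succ_6 4 .
\]
The vertices $1,2,3$ rank each other at the top and do so cyclically, which rules out a stable matching. Every first choice $a$ is in $\{1,2,3\}$. A stable matching of $G-a$ would have to match the other two of these vertices to each other, and then $4,5,6$ form the same obstruction. So there is no star matching. However, the edges $(i,n/2+i)$ form a strongly dominant matching with $R=\{1,\dots,n/2\}$, and the algorithm succeeds in line~1.

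\textbf{A NO-instance.} In addition, let every even vertex exchange $2i-1$ and $2i$ whenever both are on its list, except that $2$, $4$, and $6$ keep their order on $\{1,\dots,6\}$. For the same reasons as before, there is no stable matching and no star matching.

Say that $2i-1$ and $2i$ have index $i$. Let $x_1<\dots<x_{2N+1}$ be either the odd or the even vertices. For each of these two classes, let $p$ contain the odd cycle
\[
\bigl(x_{N+1}^0,\ x_{N+1}^-,\ x_1^+,\ x_{N+2}^-,\ x_2^+,\ \dots,\ x_{2N+1}^-,\ x_{N+1}^+\bigr),
\]
the pairs $\{x_i^-,x_i^0\}$ for $i\le N$, and the pairs $\{x_i^0,x_i^+\}$ for $i\ge N+2$. Every vertex $v$ of $G^+$ satisfies $s(v)\succeq_v p(v)$.

A blocking edge would have to be an arc $u\to v$ in which $u$ has some index $N+i$ with $i\ge1$, and $v$ has an index $j<i$. But $p(v^+)$ comes from the class of $v$ and has index $N+j+1\le N+i$, so $v^+$ does not prefer $u^-$ to it. Thus $p$ is a stable partition of $G^+$. By Theorem~\ref{thm:tan}, $G^+$ has no stable matching, and by Theorem~\ref{thm:alg}, $G$ has no popular matching.

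The obstruction consists of two long odd cycles that run side by side through the whole ranking. We show next that such a configuration is very unlikely in the presence of noise.

\section{Probabilistic study}\label{sec:random}

In this section $G$ is complete, and $\rank_u(v)$ is the position of $v$ on the list of $u$. For $\lambda,w\ge1$, a random instance is \emph{$(\lambda,w)$-noisy} if its lists are independent and the following hold.
\begin{enumerate}
\item[(N1)] $\Pr(|\rank_u(v)-v|\ge t)\le\lambda e^{-t/w}$ for all $u\ne v$ and $t\ge0$.
\item[(N2)] Exchanging two consecutive entries of any list multiplies its probability by at least $e^{-\lambda/w}$.
\end{enumerate}

We fix $\lambda$ and assume throughout that $n$ is sufficiently large in terms of $\lambda$. We also assume $w\le n^\gamma$, and set
\[
\gamma=\frac1{6000\lambda},\qquad k=\lceil n^{3\gamma}\rceil,\qquad h=\lceil6w\ln k\rceil,\qquad b=\Bigl\lfloor\frac n{200k}\Bigr\rfloor .
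\]
Then $h=o(k)$ and $k=o(b)$. The number $k$ will bound the disagreement everywhere, and $h$ will bound it in many places.

\subsection{Switchings}

For $1\le i\le b$, let $t_i=50ki$, and let the \emph{block} $S_i$ consist of the vertices within distance $20k$ of $t_i$ or of $\lfloor n/2\rfloor+t_i$. The blocks are pairwise disjoint. A block is \emph{regular} if $|\rank_u(v)-v|\le h/2$ for all distinct $u,v$ in it. An instance is \emph{tame} if $|\rank_u(v)-v|\le k/2$ for all $u\ne v$, and at least $b/2$ blocks are regular. A tame instance satisfies~\eqref{eq:spread}. For three vertices of a regular block, \eqref{eq:spread} holds with $h$ in place of $k$.

By (N1), a block fails to be regular with probability at most $(82k)^2\lambda k^{-3}\le1/16$. These events depend on disjoint sets of lists. So more than $b/2$ of them occur with probability at most $2^b16^{-b/2}$, and
\begin{equation}\label{eq:tame}
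\Pr(\text{the instance is not tame})\le n^2\lambda e^{-k/(2w)}+2^{-b}.
\end{equation}

We bound the probabilities of the remaining bad events by the standard double counting known as the switching method.

\begin{myclaim}\label{cl:switch}
Let $\mathcal E$ be a set of tame instances. Suppose that for each $I\in\mathcal E$ and each set $\Sigma$ of $k$ indices of regular blocks of $I$, an instance $I_\Sigma$ is obtained from $I$ by moving at most $12k$ list entries, each by at most $20h$ positions. Let $T$ be the set of ordered pairs $(u,v)$ such that $v$ is moved on the list of $u$, where moves by zero positions are allowed. Suppose that $T$ determines $\Sigma$, and that each instance arises as $I_\Sigma$ with at most $3n$ different sets $T$. Then $\Pr(\mathcal E)\le3n2^{-k}$.
\end{myclaim}
\begin{proof}
Since $h\le7w\ln k$, condition (N2) gives
\[
\Pr(I_\Sigma)\ge e^{-240kh\lambda/w}\Pr(I)\ge k^{-1680\lambda k}\Pr(I).
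\]
Each $I$ offers at least $(b/(2k))^k\ge(n/(800k^2))^k$ choices of $\Sigma$. The entries that are not moved keep their relative order. So $I$ is determined by $I_\Sigma$, $T$, and the original ranks of the moved entries, and each of these ranks has at most $k+1$ possible values. Hence each instance arises from at most $3n(k+1)^{12k}$ pairs $(I,\Sigma)$. Summing $\Pr(I_\Sigma)$ over all pairs yields
\[
\Pr(\mathcal E)\le3n\left(\frac{800\,k^{1680\lambda+2}(k+1)^{12}}n\right)^{k}.
\]
The numerator is $O(k^{1694\lambda})=O(n^{0.85})$, so the fraction is at most $1/2$.
\end{proof}

\subsection{Stable matchings and star matchings}

\begin{myclaim}\label{cl:nostable}
Let $G'$ be $G$, or $G-z$ for a fixed vertex $z$. The probability that the instance is tame and $G'$ has a stable matching is at most $3n2^{-k}$.
\end{myclaim}
\begin{proof}
Let $I$ be tame and let $M$ be stable in $G'$. We first show that each edge $(u,v)\in M$ with $u<v$ satisfies $v-u\le2k+2$. Otherwise choose a vertex $x\in\{u+k+1,u+k+2\}$ of $G'$. Then $x\succ_u v$, so by stability $x$ has a partner $y$ with $y\succ_x u$, and hence $y\le u+k$. But then $y\succ_u v$ and $u\succ_y x$, so $(u,y)$ blocks $M$.

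Now let $S_i$ be regular, and let $(u,v)\in M$ have an end in $[t_i,t_i+7]$. The vertices from $u$ to $v$ and their partners all lie in $S_i$. So the same argument works with $h$ in place of $k$ and gives $v-u\le2h+2$.

At most one vertex of $G'$ is uncovered, so at least six vertices in $[t_i,t_i+7]$ are covered. For each $i\in\Sigma$, choose three edges $(u_1,v_1),(u_2,v_2),(u_3,v_3)$ of $M$ that meet this interval, and replace them by the cycles $(u_1,u_2,u_3)$ and $(v_1,v_2,v_3)$. This turns $M$ into a permutation $p$ with inverse $s$. On the list of each vertex $v$ of a new cycle, move first $s(v)$ and then $p(v)$ to the position directly above $M(v)$. These $12k$ moves define $I_\Sigma$. The six vertices chosen for $i$ differ by at most $4h+11$, so each move is by at most $5h+12\le20h$ positions.

In $I_\Sigma$, a vertex that $v$ prefers to $p(v)$ either is $s(v)$ or was preferred by $v$ to $M(v)$ in $I$. The edge $(v,s(v))$ does not block $p$, because $p(s(v))=v$. Any other edge of $G'$ that blocks $p$ would block $M$ in $I$. So $p$ is a stable partition of $G'$ under the new lists. By Theorem~\ref{thm:tan}, $I_\Sigma$ determines the $2k$ new cycles and hence $T$, and $T$ determines $\Sigma$. Now apply Claim~\ref{cl:switch}.
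\end{proof}

\subsection{Strongly dominant matchings}

Let $n$ be even. We begin by locating the edges of a stable partition $p$ of $G^+$. Give weight $1$ to each pair of $p$, and weight $1/2$ to each edge of a longer cycle. Call these edges \emph{positive}. By stability, no edge is preferred by each of its ends to some positive edge at that end. If $u\to r$ is positive, we call $u$ a \emph{tail} and $r$ a \emph{head}. We write $\bar u=u-n/2$.

\begin{myclaim}\label{cl:location}
Let $n$ be even, let the instance be tame, and let $p$ be a stable partition of $G^+$.
\begin{enumerate}
\item There is no fixed point. Every tail is at least $n/2-k-1$, and every head is at most $n/2+k+2$.
\item Every positive arc $u\to r$ satisfies $|\bar u-r|\le5k$.
\item If in addition $|r-t_i|\le10k$ and $S_i$ is regular, then $|\bar u-r|\le2h+1$.
\end{enumerate}
\end{myclaim}
\begin{proof}
1. The vertices $v^0$ and $v^+$ are first choices of other vertices, so they are not fixed. The edges at the vertices $v^0$ thus have total weight $n$, which leaves at most $n/2$ for the arcs. If $v^-$ were fixed, then each $u^+$ with $u\ne v$ would prefer its positive edges to $v^-$, and the arcs would have weight at least $n-1$. So there is no fixed point, and the arcs have total weight $n/2$. For each $v$, the arcs at $v^-$ and $v^+$ together have weight $1$.

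If $z$ is a tail, then $(z^0,z^+)$ is positive, and it is the last choice of $z^+$. So every positive arc $u\to r$ with $u\ne z$ has $r\succeq_u z$, and hence $r\le z+k$. These arcs have total weight at least $n/2-1$, which gives $z+k\ge n/2-1$. At most $n/2$ vertices are not tails, so there are two tails in $\{1,\dots,n/2+2\}$. For a given positive arc $u\to r$, one of them can serve as $z$, which gives $r\le n/2+k+2$.

2. Let $k+2\le t\le n/2-k-2$. The vertices up to $t$ are not tails, so the arcs $u\to r$ with $r\le t$ have weight $t$. The vertices above $n/2+t$ are not heads, so the arcs with $\bar u\le t$ have weight $n/2-(n/2-t)=t$ as well. Therefore a positive arc $u\to r$ with $r\le t<\bar u$ exists if and only if a positive arc $u'\to r'$ with $\bar u'\le t<r'$ exists. When they exist, $u'\ne r$ because $r$ is not a tail, and stability at the arc $u'\to r$ gives
\begin{equation}\label{eq:cross}
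r'\succ_{u'}r\qquad\text{or}\qquad u\succ_r u' .
\end{equation}
Suppose that some positive arc $u_0\to r_0$ has $|\bar u_0-r_0|\ge4k+8$, and let $t=\lfloor(\bar u_0+r_0)/2\rfloor$. By the first point, $t$ is in the allowed range, and $u_0\to r_0$ can serve as one of the two arcs above. Then $r'-r>k$ and $u-u'>k$, so \eqref{eq:cross} contradicts~\eqref{eq:spread}. This proves the bound $4k+7\le5k$.

3. Suppose that $|r_0-t_i|\le10k$ and $|\bar u_0-r_0|\ge2h+2$, and choose $t$ in the same way. By the second point, $|t-t_i|\le15k$, so $t$ is in the allowed range and all of $u,r,u',r'$ lie in $S_i$. Now $r'-r>h$ and $u-u'>h$, so \eqref{eq:cross} contradicts regularity.
\end{proof}

Our second switching will join two odd cycles and dissolve them into pairs. To reverse it, we need a trace of the cycles that does not depend on the choice of a stable partition.

Let $p$ be a stable partition without fixed points in any instance. Let $\beta(v)$ be the favorite of $v$ among its neighbors $z$ with $v\succ_z p(z)$, if there is such a neighbor, and let $\nu(v)=p(\beta(v))$. The cycles of $\nu$ are a form of the rotations of Irving~\cite{Irv85,GI89}. We call a cycle of $\nu$ a \emph{lock} if it contains both vertices of some pair of $p$.

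\begin{myclaim}\label{cl:lock}
Let $p$ and $p'$ be stable partitions without fixed points of the same instance, with maps $\beta,\nu$ and $\beta',\nu'$. If a lock of $p$ and a lock of $p'$ share a vertex, then the two locks coincide, and $\beta=\beta'$ and $\nu=\nu'$ on them.
\end{myclaim}
\begin{proof}
Let $B=\{v:p'(v)\succ_v p(v)\}$ and $B'=\{v:p(v)\succ_v p'(v)\}$. By Theorem~\ref{thm:tan}, the vertices of $B\cup B'$ lie in pairs in both partitions. The stability of $p$ gives $p'(B)\subseteq B'$, and that of $p'$ gives $p(B')\subseteq B$. Hence $|B|=|B'|$, and both $p$ and $p'$ exchange the two sets.

Let $v\in B'$. Then $p'(v)\in B$, so $\beta(v)$ exists and $\beta(v)\succeq_v p'(v)$. We claim that $z=\beta(v)$ is in $B$. This is clear if $z=p'(v)$. Otherwise the stability of $p'$ gives $p'(z)\succeq_z v\succ_z p(z)$. It follows that $\nu(v)\in B'$.

A lock of $p$ that meets $B'$ would thus be contained in $B'$. This is impossible, because $B'$ contains no pair of $p$. So each vertex $v$ of a lock of $p$ has $\nu(v)\notin B'$, and therefore $\beta(v)\notin B$. Symmetrically, each vertex $v$ of a lock of $p'$ has $\beta'(v)\notin B'$.

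Let $v$ lie in both locks. Since $\beta(v)\notin B$, the vertex $\beta(v)$ is a candidate in the definition of $\beta'(v)$. Likewise $\beta'(v)$ is a candidate in the definition of $\beta(v)$. So $\beta(v)=\beta'(v)$. This vertex is outside $B\cup B'$, and hence $\nu(v)=\nu'(v)$. Repeating the argument along the cycle proves the claim.
\end{proof}

\begin{myclaim}\label{cl:dominant}
Let $n$ be even. The probability that the instance is tame and has no perfect strongly dominant matching is at most $3n2^{-k}$.
\end{myclaim}
\begin{proof}
Let $I$ be such an instance, and fix a stable partition $p$ of $G^+$ with inverse $s$. It has no fixed point, and by Claim~\ref{cl:plus} it has an odd cycle. Since $G^+$ has an even number of vertices, there are two odd cycles $Q$ and $Q'$.

\textbf{The two cycles come close in each regular block.} The arcs form a bipartite graph, so $Q$ contains a vertex $v^0$. At every such vertex, $s(v^0)=v^+$ and $p(v^0)=v^-$. Follow $p$ from $v^-$, and stop just before the next vertex of the form $z^0$, where possibly $z=v$. This gives a path of positive arcs from $v^-$ to $z^+$. Both $v$ and $z$ are heads as well as tails. By Claim~\ref{cl:location}, the first head on the path is at most $6k+2<t_1$, and the last one is at least $n/2-k-1>t_b$.

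Let $S_i$ be regular. Let $y_i$ be the first head on the path that exceeds $t_i$, and let $x_i^+,\ell_i^-,y_i^+$ be consecutive on the path. Then $x_i\le t_i<y_i$. The second point of Claim~\ref{cl:location} gives $y_i-x_i\le10k$, so the third point applies to both arcs at $\ell_i^-$. Consequently
\[
|\bar\ell_i-t_i|\le2h+1,\qquad |x_i-t_i|\le4h+2,\qquad |y_i-t_i|\le4h+2 .
\]
The same construction on $Q'$ gives consecutive vertices $r_i^+,g_i^-$, in the roles of $x_i^+,\ell_i^-$. Thus
\[
p(\ell_i^-)=y_i^+,\qquad p(r_i^+)=g_i^-,\qquad |r_i-y_i|\le8h+4,\qquad |\ell_i-g_i|\le4h+2,
\]
and $\ell_i,y_i,r_i,g_i\in S_i$. The vertices $\ell_i^-$ occur on their path in increasing order of $i$, and so do the vertices $r_i^+$.

\textbf{The switching.} For each $i\in\Sigma$, move $r_i$ to the position directly above $y_i$ on the list of $\ell_i$, and move $\ell_i$ to the position directly above $g_i$ on the list of $r_i$. These $2k$ moves define $I_\Sigma$, and each is by at most $9h+4\le20h$ positions. From now on, preferences refer to $I_\Sigma$.

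The arc $e_i=(\ell_i^-,r_i^+)$ joins $Q$ to $Q'$, and each end $v$ of $e_i$ now ranks it strictly between $s(v)$ and $p(v)$. The moves also alter the lists of $\ell_i^+$ and $r_i^-$. However, $\ell_i$ is not a head and $r_i$ is not a tail, so $p$ pairs these two vertices with their last and first choice, respectively. The sets of vertices that they prefer to their partners are therefore unchanged. It follows that
\begin{equation}\label{eq:blockers}
\text{the edges blocking $p$ are exactly the arcs $e_i$ with } i\in\Sigma .
\end{equation}

\textbf{The cycles turn into a lock.} Let $j=\min\Sigma$. List the two cycles in the order given by $p$ as $Q=(q_0,\dots,q_{2a})$ and $Q'=(q'_0,\dots,q'_{2a'})$, where $q_0=\ell_j^-$ and $q'_0=r_j^+$. The ends of the other arcs $e_i$ come later on the two paths of arcs, so they have positive even indices. Define $p^*$ by replacing $Q$ and $Q'$ with the pairs
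\[
\{q_0,q'_0\},\qquad \{q_1,q_2\},\dots,\{q_{2a-1},q_{2a}\},\qquad \{q'_1,q'_2\},\dots,\{q'_{2a'-1},q'_{2a'}\}.
\]
A vertex $v$ of odd index has $p^*(v)=p(v)$, and one of positive even index has $p^*(v)=s(v)$. Hence $p^*(v)\succeq_v p(v)$ for all $v$, and no end of an arc $e_i$ strictly prefers the other end to its partner in $p^*$. By~\eqref{eq:blockers}, $p^*$ is a stable partition.

Let $\beta$ and $\nu$ be the maps of $p^*$, and let $v$ have even index. We show that $\beta(v)=p(v)$. The vertex $z=p(v)$ has odd index or is one of $q_0,q'_0$, and in both cases $v=s(z)\succ_z p^*(z)$. If $v$ preferred another vertex $z$ with $v\succ_z p^*(z)$, then $(v,z)$ would block $p$. It would thus be one of the arcs $e_i$, and we have just seen that $v\succ_z p^*(z)$ fails for these. So $\beta(v)=p(v)$, and
\[
(q_0,q_2,\dots,q_{2a},q'_0,q'_2,\dots,q'_{2a'})
\]
is a cycle of $\nu$. It contains the pair $\{q_0,q'_0\}$, so it is a lock.

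\textbf{Reversing the switching.} By Claim~\ref{cl:lock}, the instance $I_\Sigma$ and the vertex $q_0$ determine this lock, together with $\beta$ and $\nu$ on it. They therefore determine $Q\cup Q'$ and the restriction of $p$ to it. Indeed, $p(v)=\beta(v)$ for $v$ in the lock, and $p(\beta(v))=\nu(v)$ whenever $\beta(v)$ is outside the lock. By~\eqref{eq:blockers}, they also determine all the arcs $e_i$, and hence $T$, which determines $\Sigma$. There are at most $3n$ choices of $q_0$, so Claim~\ref{cl:switch} applies.
\end{proof}

\subsection{The parity law}

\begin{theorem}\label{thm:random}
Let $\lambda\ge1$ be fixed, let $\gamma=1/(6000\lambda)$, and let $n$ be sufficiently large. If $1\le w\le n^\gamma$, then a $(\lambda,w)$-noisy instance on the complete graph has all of the following properties with probability at least $1-\exp(-n^\gamma)$.
\begin{enumerate}
\item It has no stable matching.
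\item It has a popular matching if and only if $n$ is even, and in that case Algorithm~\ref{alg:main} finds one in $O(n^2)$ time.
\item Every popular matching is perfect and strongly dominant, and each of its edges $(u,v)$ with $u<v$ satisfies $|v-u-n/2|\le5\lceil n^{3\gamma}\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}
We exclude the event in~\eqref{eq:tame}, the $n+1$ events in Claim~\ref{cl:nostable}, and, for even $n$, the event in Claim~\ref{cl:dominant}. Since $k/w\ge n^{2\gamma}$, their total probability is at most
\[
n^2\lambda e^{-k/(2w)}+2^{-b}+3n(n+2)2^{-k}\le\exp(-n^\gamma).
\]
A remaining instance has spread at most $k$, where $n>4k+15$, and it has neither a stable matching nor a star matching. By Theorem~\ref{thm:alg}, each of its popular matchings is perfect and strongly dominant. So there is none if $n$ is odd. If $n$ is even, then there is one, and line~1 of the algorithm finds it. The bound on the edges follows from Claims~\ref{cl:plus} and~\ref{cl:location}.
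\end{proof}

Up to a small error, these popular matchings pair the top half of the ranking with the bottom half. Any two vertices below $n/2-2k-1$ form a blocking edge, so there are at least $(1/8-o(1))n^2$ blocking edges.

A \emph{Mallows perturbation} of a list with parameter $\varphi\in(0,1)$ selects each reordering with probability proportional to $\varphi^j$, where $j$ is the number of pairs whose order is reversed.

\begin{corollary}\label{cor:mallows}
Start from any complete instance of spread at most $k_0$, and apply independent Mallows perturbations with parameter $\varphi$ to its lists. The conclusion of Theorem~\ref{thm:random} holds for all sufficiently large $n$ in each of the following cases:
\begin{enumerate}
\item $k_0$ and $\varphi\in(0,1)$ are fixed, with some $\gamma=\gamma(k_0,\varphi)>0$;
\item $\varphi=e^{-1/w}$ and $\max\{1,k_0\}\le w\le n^\gamma$, with $\gamma=1/90000$.
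\end{enumerate}
\end{corollary}
\begin{proof}
Exchanging two consecutive entries multiplies the probability of a list by $\varphi$ or $1/\varphi$. Before the perturbation, $|\rank_u(v)-v|\le k_0+1$. The perturbation shifts a given entry by at least $t$ positions with probability at most $2\varphi^t$~\cite[Theorem~1.1]{BP15}. Hence $\Pr(|\rank_u(v)-v|\ge t)\le2\varphi^{t-k_0-1}$. In the first case, (N1) and (N2) hold with $w=\max\{1,1/\ln(1/\varphi)\}$ and a constant $\lambda$. In the second case they hold with $\lambda=15>2e^2$.
\end{proof}

\section{Conclusion and open questions}\label{sec:concl}

On complete graphs, the popular roommates problem passes from polynomial to $\NP$-complete at spread $(1/4+o(1))n$. We have not optimized the coefficient of $c$ in Theorem~\ref{thm:alg}. It remains open to determine the exact boundary of the tractable region when both $k$ and $c$ are linear in $n$.

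The parity law is an asymptotic statement, and our proof covers noise of width only up to a very small power of $n$. How fast may the Mallows parameter approach $1$ before popular matchings cease to exist with high probability for even $n$? One can also ask whether the law holds on dense Erd\H{o}s--R\'enyi graphs with correlated lists. Theorem~\ref{thm:alg} already applies when these graphs are dense enough and the spread is small, but the switching in Claim~\ref{cl:dominant} relies on the presence of specific edges.

\end{document}
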